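# Short Proofs of Validity and Power for Multivariate Sensitivity Analysis Under Confounding Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matched observational study has several outcomes, hidden bias may act on each of them differently. Frazier, Heng and Zhou (2026) introduced sensitivity models for this situation. Their main theorem states that the minimax, Scheffé projection and chi-bar methods control the Type I error asymptotically in four frameworks. We prove all twelve cases by one short argument, under the same assumptions. The argument couples the standardized statistic to a normal vector and never identifies the limiting distribution of a test. It therefore needs no chi-bar limit theorem, cone duality or convergence of critical values. We also give short proofs of their theorems on separable approximation, design sensitivity and the Bahadur-Rosenbaum slope. These three follow from one observation: a single configuration of the unmeasured confounders maximizes every moment of the test statistic.

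## 1 Introduction

Matching removes bias due to measured covariates only. A sensitivity analysis asks whether a null hypothesis is still rejected when unmeasured confounding of a given strength is allowed (Rosenbaum, 2002). With several outcomes, evidence can be combined by the minimax method (Fogarty and Small, 2016), Scheffé projections (Rosenbaum, 2016) or the chi-bar method (Cohen, Olson and Fogarty, 2020).

Frazier, Heng and Zhou (2026), hereafter FHZ, extend the amplification model of Rosenbaum and Silber (2009) so that the source and strength of confounding may vary across outcomes. We take their main theorem to be the result announced in their abstract, FHZ Theorem 2: each of the three methods is asymptotically valid in each of four frameworks.

Their proof is the only one we know. After a central limit theorem, it treats the methods separately, with a different limiting distribution for each. The minimax and Scheffé cases are brief. The chi-bar case rests on Theorem 1 of Cohen et al. (2020), which gives the limiting law at the limiting covariance matrix. That law must then be related to a critical value that changes with the sample size, and for this step FHZ again refer to Cohen et al. Our contributions are twofold.

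First, we prove FHZ Theorem 2 in full without finding any of these limiting laws. By construction, each test would have level $\alpha$ at every sample size if the vector of statistics were exactly normal. One inequality shows that the error of the normal approximation adds $o(1)$ to the level, whatever the method and critical value. The whole proof is Lemma S1 and Appendix C.1.

Second, we shorten the proofs of FHZ Theorems 3, 4 and 5. FHZ obtain design sensitivity from a normal approximation to power, which they link to the worst-case $p$-value through the separable approximation. They obtain the slope by computing three derivatives of cumulant generating functions and applying a theorem of Plachky (1971). A comparison of moments (Lemma S2) reduces design sensitivity to Chebyshev's inequality and the slope to one exponential tilt. It also gives the slope of the exact worst-case $p$-value.

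The tools we use are not new. The common form of the three tests, and its evaluation at the true confounder, appear in Cohen et al. (2020). The expression of a chi-bar variable as a squared maximum is known from Shapiro (2003). Using coupling and anti-concentration in place of a limiting law is the strategy of Chernozhukov, Chetverikov and Kato (2014, Lemma 2.3). In fixed dimension, the resulting uniformity goes back to Ranga Rao (1962); we prove what we need by the usual slicing along coordinate axes. Expanding in products of signs is familiar from Griffiths' inequalities (Ginibre, 1970). The tangent bound in Appendix C.2 follows Rosenbaum (2018), and the tilt in Appendix C.4 is Cramér's method (Dembo and Zeitouni, 1998, Chapter 2).

Section 2 describes the frameworks and methods. Section 3 states the results on validity and computation, and Section 4 those on power. Section 5 concludes. Appendices A, B and C contain the assumptions, lemmas and proofs.

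## 2 Notation and Background

### 2.1 Matched Pairs with Multiple Outcomes

There are $I$ pairs and a fixed number $K$ of outcomes. In pair $i$, let $V_i$ be the difference between the two treatment indicators and $Y_{ik}$ the difference in outcome $k$. Let $\mathcal Z$ be the event that $|V_i|=1$ for all $i$. Under the sharp null $\mathbf H_0$ of no effect on any outcome, $Y_{ik}$ equals the difference in potential outcomes under control. The vector $\mathbf T=\sum_i\mathbf T_i$ has coordinates
$$T_k=\sum_{i=1}^I q_{ik}\operatorname{sign}(V_iY_{ik}).$$
The scores $q_{ik}\ge0$ are functions of the magnitudes $\mathcal A=\{|Y_{ik}|\}$, and $q_{ik}=0$ when $Y_{ik}=0$.

### 2.2 The Four Sensitivity Analysis Frameworks

Let $\mathcal C$ collect the measured and unmeasured confounders, and let $\mathcal F$ contain $\mathcal C$ and all potential outcomes. Unmeasured confounders take values in $[0,1]$. The sensitivity parameters are fixed numbers in $[1,\infty)$.

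The *classic* framework has one unmeasured confounder, with within-pair differences $w_i=u_{i1}-u_{i2}$. Inference is conditional on $(\mathcal F,\mathcal Z)$. The $V_i$ are then independent, and the odds that $V_i=1$ are $\Gamma^{w_i}$.

The *Type-I* framework has $K$ unmeasured confounders, with differences $w_{ik}=u_{i1k}-u_{i2k}$. Under $\mathbf H_0$ and given $(\mathcal C,\mathcal Z)$,
$$\frac{P(V_i=1)}{P(V_i=-1)}=\prod_k\Lambda_k^{w_{ik}},\qquad P(Y_{ik}\ge y)=\Delta_k^{w_{ik}}P(Y_{ik}\le -y)\quad(y>0).\tag{1}$$
We write $\Lambda=\prod_k\Lambda_k$. The *Type-II* framework has a single confounder, so that $w_{ik}=w_i$ and the treatment odds are $\Lambda^{w_i}$. The *amplification* framework also sets every $\Delta_k=\Delta$. We call these three the *outcome-model frameworks*. In them, inference is conditional on $(\mathcal C,\mathcal A,\mathcal Z)$.

In each framework, $P_{\mathbf u}$ denotes the conditional null law when the unmeasured confounders equal $\mathbf u$. Under it, $\mathbf T$ has mean $\boldsymbol\mu_{\mathbf u}$, covariance matrix $\Sigma_{\mathbf u}$ and correlation matrix $R_{\mathbf u}$. As in FHZ, these matrices are assumed positive definite.

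### 2.3 The Three Methods

Put $d_\kappa(\mathbf u)=\kappa^T(\mathbf T-\boldsymbol\mu_{\mathbf u})/\sqrt{\kappa^T\Sigma_{\mathbf u}\kappa}$. Each method rejects $\mathbf H_0$ when
$$\min_{\mathbf u}\max_{\kappa\in\mathcal K}d_\kappa(\mathbf u)\ge c,\tag{2}$$
with $\mathcal K$ and $c\ge0$ as follows.

| Method | $\mathcal K$ | $c^2$ |
|---|---|---|
| Minimax | $\{e_1,\dots,e_K\}$ | $\chi^2_{1,\,1-2\alpha/K}$ |
| Scheffé projection | $\mathbb R^K\setminus\{0\}$ | $\chi^2_{K,\,1-\alpha}$ |
| Chi-bar | $\mathbb R_+^K\setminus\{0\}$ | $\sup_{\mathbf u}\bar\chi^2_{1-\alpha}(R_{\mathbf u}^{-1},\mathcal K)$ |

The last subscript in each entry denotes a quantile. By definition (Cohen et al., 2020, equation (9)),
$$\bar\chi^2(R^{-1},\mathcal K)=X^TRX-\inf_{\theta\in\mathcal K}(X-\theta)^TR(X-\theta),\qquad X\sim N(0,R^{-1}).\tag{3}$$
The chi-bar critical value depends on $I$, but it is a constant given the conditioning variables.

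## 3 Statistical Validity and Computational Feasibility

### 3.1 Statistical Validity

Let $\mathbf u^0$ be the true value of the unmeasured confounders.

**Theorem 1 (Type I Error Control; FHZ Theorem 2).** *Suppose that $\mathbf H_0$ and Assumptions S1 and S2 hold. In each of the four frameworks and for each of the three methods,*
$$\limsup_{I\to\infty}P_{\mathbf u^0}\Big\{\min_{\mathbf u}\max_{\kappa\in\mathcal K}d_\kappa(\mathbf u)\ge c\Big\}\le\alpha.$$

Assumption S2 involves the unknown $\mathbf u^0$, but our proof uses it only for the central limit theorem. In the outcome-model frameworks it can be replaced by a condition on the observed scores, and the conclusion becomes uniform.

**Corollary 1 (Uniform Validity).** *In an outcome-model framework, suppose that $\mathbf H_0$ and Assumption S1 hold and that $\max_i q_{ik}^2/\sum_i q_{ik}^2\to0$ for each $k$. Then each method satisfies $\limsup_{I}\sup_{\mathbf u^0}P_{\mathbf u^0}(\text{reject})\le\alpha$.*

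### 3.2 Computational Feasibility

For the remaining results, fix $\kappa\in\mathbb R_+^K\setminus\{0\}$. Put $X_i=\kappa^T\mathbf T_i$ and $S=\sum_iX_i$. Let $m_{\mathbf u}$ and $\sigma_{\mathbf u}^2$ be the mean and variance of $S$ under $P_{\mathbf u}$, and let $M$ be the largest value that any $|X_i|$ can take under $P_{\mathbf u}$.

We single out one configuration $\bar{\mathbf u}$. In the outcome-model frameworks it has every $w_{ik}=1$. In the classic framework it has $w_i=\varsigma_i$, where $\varsigma_i=1$ if $\sum_k\kappa_kq_{ik}\operatorname{sign}(Y_{ik})\ge0$ and $\varsigma_i=-1$ otherwise. The bounding variable of FHZ has the law of $S/I$ under $P_{\bar{\mathbf u}}$.

A *separable solution* maximizes $m_{\mathbf u}$ and breaks ties by maximizing $\sigma_{\mathbf u}$ (Gastwirth, Krieger and Rosenbaum, 2000).

**Theorem 2 (Separable Approximation; FHZ Theorem 3).** *Suppose that $\mathbf H_0$ and Assumption S1 hold, and fix $x>0$.*

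*(i) The configuration $\bar{\mathbf u}$ is a separable solution. If $0<xM\le\sigma_{\bar{\mathbf u}}$, it maximizes $m_{\mathbf u}+x\sigma_{\mathbf u}$ exactly.*

*(ii) Suppose that Assumption S2 also holds. Let $\tilde{\mathbf u}$ be any sequence of separable solutions, let $\mathbf u^*$ be any sequence of configurations, and put $x_I=m_{\mathbf u^*}+x\sigma_{\mathbf u^*}$. Then*
$$\liminf_{I\to\infty}\{P_{\tilde{\mathbf u}}(S>x_I)-P_{\mathbf u^*}(S>x_I)\}\ge0.$$

FHZ prove (ii) when $\mathbf u^*$ minimizes the deviate. Their proof also uses Assumption S2, through their Theorem 1. We do not need their further conditions on variances and separation, and we cover the Type-I framework as well.

## 4 Consistency and Efficiency

Now let the data come from an alternative $F$ satisfying Assumption S3, which supplies limiting scores $\tilde q_{ik}$. The null laws $P_{\mathbf u}$ are those described above, under Assumption S1, computed from the observed data. Let $s_I$ be the observed value of $S$, so that the worst-case $p$-value is $p_I=\sup_{\mathbf u}P_{\mathbf u}(S\ge s_I)$. Define
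$$\mu_F=E_F\sum_k\kappa_k\tilde q_{ik}\operatorname{sign}(V_iY_{ik}),\qquad \eta_\kappa=E_F\Big|\sum_k\kappa_k\tilde q_{ik}\operatorname{sign}(Y_{ik})\Big|,\qquad \phi_{\kappa k}=E_F(\kappa_k\tilde q_{ik}).$$
With $\tau(y)=(y-1)/(y+1)$, put
$$\bar\mu=\begin{cases}\tau(\Gamma)\,\eta_\kappa&\text{in the classic framework},\\ \tau(\Lambda)\sum_k\tau(\Delta_k)\,\phi_{\kappa k}&\text{in the outcome-model frameworks}.\end{cases}$$

### 4.1 Design Sensitivity

**Theorem 3 (Design Sensitivity Boundary; FHZ Theorem 4).** *Under Assumption S3, the following hold almost surely.*

*(i) If $\bar\mu<\mu_F$, then $p_I\to0$, and $\min_{\mathbf u}d_\kappa(\mathbf u)$ and $d_\kappa(\bar{\mathbf u})$ tend to $+\infty$.*

*(ii) If $\bar\mu>\mu_F$, then $p_I\to1$, and both deviates tend to $-\infty$.*

Power thus tends to one in case (i) and to zero in case (ii), for both the exact test and its normal approximations. The design sensitivity boundary is $\bar\mu=\mu_F$. Written out in each framework, this gives the four equations of FHZ.

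### 4.2 Bahadur-Rosenbaum Efficiency

Where the power tends to one, analyses are compared by the rate at which the $p$-value decays (Rosenbaum, 2015).

**Theorem 4 (Bahadur-Rosenbaum Slope; FHZ Theorem 5).** *Suppose that Assumption S3 holds and $\bar\mu<\mu_F$. Almost surely, $\Psi_I(t)=I^{-1}\log E_{\bar{\mathbf u}}e^{tS}$ converges to a nonrandom differentiable function $\Psi(t)$. The equation $\Psi'(\xi)=\mu_F$ has a unique solution. Almost surely, for every sequence $a_I\to\mu_F$, both*
$$-I^{-1}\log P_{\bar{\mathbf u}}(S\ge Ia_I)\qquad\text{and}\qquad -I^{-1}\log\sup_{\mathbf u}P_{\mathbf u}(S\ge Ia_I)$$
*converge to $\xi\mu_F-\Psi(\xi)$. In particular, $-2I^{-1}\log p_I\to2\{\xi\mu_F-\Psi(\xi)\}$.*

The first limit is the one proved by FHZ. The second does not follow from it by stochastic ordering, because $\bar{\mathbf u}$ need not maximize tail probabilities. For example, take the amplification framework with $I=1$, $K=2$, $\Lambda=1$, $\Delta>1$ and $\kappa_kq_{1k}=1$. Then $P_{\mathbf u}(S\ge0)=\{3-\tau(\Delta^{w_1})^2\}/4$, which is smallest at $\bar{\mathbf u}$.

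## 5 Conclusion and Discussion

The proof of validity uses only asymptotic normality at the true confounder and a critical value that is correct for normal data. The results on computation and power use only that each pair contributes a polynomial in independent signs with nonnegative coefficients. This is why one proof serves all four frameworks. We have not revisited FHZ Lemma 2 and Theorem 6, which optimize the resulting formulas over the sensitivity parameters.

## A Assumptions

The first two assumptions are those of FHZ, Appendices A.1 and C.1.

**Assumption S1 (Causal assumptions).** The models of the chosen framework hold, together with positivity and consistency. Given $\mathcal C$, the vectors $(V_i,Y_{i1},\dots,Y_{iK})$ are independent across pairs, and within a pair treatment is independent of the potential outcomes. In the outcome-model frameworks, the $K$ differences under control within a pair are also independent given $\mathcal C$.

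**Assumption S2 (Regularity).** Along the given sequence of conditioning variables, $I^{-1}\Sigma_{\mathbf u^0}$ has a positive definite limit $\Omega$. For each $\kappa\ne0$ there is a $\nu>2$ such that
$$\sum_iE_{\mathbf u^0}\big|\kappa^T(\mathbf T_i-E_{\mathbf u^0}\mathbf T_i)\big|^{\nu}=o\big\{(\kappa^T\Sigma_{\mathbf u^0}\kappa)^{\nu/2}\big\}.$$

The third assumption is weaker than those of FHZ, Appendix A.2, having first moments in place of fourth moments. As in their proofs, population quantities refer to the limiting scores.

**Assumption S3 (Power).**

1. The vectors $(V_i,Y_{i1},\dots,Y_{iK})$ are i.i.d. under $F$.
2. There are scores $\tilde q_{ik}=\tilde q_k(|Y_{ik}|)\ge0$ such that, for each $k$, $E_F(\kappa_k\tilde q_{ik})<\infty$ and $I^{-1}\sum_i|q_{ik}-\tilde q_{ik}|\to0$ almost surely.
3. $P_F\{\sum_k\kappa_k\tilde q_{ik}\operatorname{sign}(V_iY_{ik})<0\}>0$.

## B Supplementary Lemmas

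### B.1 A Bound for Normal Vectors

Let $G$ be a standard normal vector in $\mathbb R^K$. For a nonempty set $A$ of unit vectors, put $h_A(y)=\sup_{a\in A}a^Ty$. This function is 1-Lipschitz.

**Lemma S1.** *If $J$ is an interval of length $\epsilon$, then $P\{h_A(G)\in J\}\le K^{3/2}\epsilon$.*

*Proof.* For $e\in\{\pm e_1,\dots,\pm e_K\}$, let $A_e=\{a\in A:a^Te\ge K^{-1/2}\}$. These $2K$ sets cover $A$, so $h_A(G)=h_{A_e}(G)$ for some nonempty $A_e$. For $t\ge0$ we have $h_{A_e}(y+te)\ge h_{A_e}(y)+t/\sqrt K$. Hence $\{h_{A_e}\in J\}$ meets each line parallel to $e$ in a set of length at most $\sqrt K\epsilon$. The standard normal density is below $1/2$, so Fubini's theorem gives $P\{h_{A_e}(G)\in J\}\le\sqrt K\epsilon/2$. Sum over $e$. ∎

### B.2 Comparison of Moments

This subsection is not needed for Theorem 1. Under Assumption S1, every framework admits the representation
$$X_i=v_i\sum_k\phi_{ik}b_{ik},\qquad |E_{\mathbf u}v_i|\le E_{\bar{\mathbf u}}v_i=\ell,\qquad |E_{\mathbf u}b_{ik}|\le E_{\bar{\mathbf u}}b_{ik}=\beta_k,\tag{4}$$
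where the $\phi_{ik}\ge0$ are constants and the $v_i,b_{ik}\in\{\pm1\}$ are all independent under $P_{\mathbf u}$.

In the classic framework, take $v_i=\varsigma_iV_i$ and $b_{ik}=1$. Take $\phi_{i1}=|\sum_k\kappa_kq_{ik}\operatorname{sign}(Y_{ik})|$ and $\phi_{ik}=0$ for $k>1$. Then (4) holds with $\ell=\tau(\Gamma)$ and $\beta_k=1$.

In the other frameworks, take $v_i=V_i$, $b_{ik}=\operatorname{sign}(Y_{ik})$ and $\phi_{ik}=\kappa_kq_{ik}$. The $V_i$ and $Y_{ik}$ are independent given $\mathcal C$, and they remain so when each is conditioned on its own absolute value. By (1), the law of $Y_{ik}$ on $(0,\infty)$ is $\Delta_k^{w_{ik}}$ times that of $-Y_{ik}$. So, given any positive magnitude, the odds that $b_{ik}=1$ are $\Delta_k^{w_{ik}}$. If $Y_{ik}=0$, then $q_{ik}=0$, and we let $b_{ik}$ be an auxiliary independent sign with these odds. A sign with odds $y$ has mean $\tau(y)$, so (4) holds with $\ell=\tau(\Lambda)$ and $\beta_k=\tau(\Delta_k)$.

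Write $\boldsymbol\phi_i=(\phi_{i1},\dots,\phi_{iK})$, $\phi_i=\sum_k\phi_{ik}$ and $B^2=\sum_i\phi_i^2$. Then $|X_i|\le\phi_i$ and $\sigma_{\mathbf u}\le B$. Each of the values $\pm\phi_i$ has probability at least some $\pi_0>0$ that depends only on $K$ and the sensitivity parameters. In particular, $M=\max_i\phi_i$.

**Lemma S2.** *For all $\mathbf u$, $i$ and integers $n\ge1$, we have $E_{\mathbf u}X_i^n\le E_{\bar{\mathbf u}}X_i^n$. Hence $E_{\mathbf u}e^{tS}\le E_{\bar{\mathbf u}}e^{tS}$ for all $t\ge0$.*

*Proof.* Expand $X_i^n$ and replace each squared sign by 1. The result is a nonnegative combination of products of distinct signs. The expectation of each product is the product of the means, which by (4) is largest at $\bar{\mathbf u}$. For the second claim, sum the exponential series and multiply over $i$. ∎

### B.3 Averages Under the Alternative

Let $\tilde{\boldsymbol\phi}_i$ be $\boldsymbol\phi_i$ computed from the limiting scores.

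**Lemma S3.** *Under Assumption S3, for each Lipschitz function $g$, $I^{-1}\sum_ig(\boldsymbol\phi_i)\to E_Fg(\tilde{\boldsymbol\phi}_1)$ almost surely. Moreover, $s_I/I\to\mu_F$, $m_{\bar{\mathbf u}}/I\to\bar\mu$ and $B/I\to0$ almost surely.*

*Proof.* Replacing $q$ by $\tilde q$ changes $I^{-1}\sum_ig(\boldsymbol\phi_i)$ and $s_I/I$ by at most a constant times $I^{-1}\sum_{i,k}|q_{ik}-\tilde q_{ik}|$, which tends to zero. The strong law of large numbers then gives both limits. Taking $g(\boldsymbol\phi)=\ell\sum_k\beta_k\phi_k$ gives the limit of $m_{\bar{\mathbf u}}/I$.

For each integer $L$, we have $M\le L+\sum_i(\phi_i-L)_+$. Hence $\limsup M/I\le E_F(\|\tilde{\boldsymbol\phi}_1\|_1-L)_+$, which tends to zero as $L\to\infty$. Therefore $B^2\le M\sum_i\phi_i=o(I^2)$. ∎

## C Proofs of Main Theoretical Results

We use three textbook facts.

- *Lyapunov's theorem.* A standardized sum of independent variables converges in law to $N(0,1)$ if, for some $\nu>2$, the $\nu$th absolute moments of its centered and scaled summands have a sum tending to zero (Billingsley, 1995, Theorem 27.3). This holds in particular if those summands are bounded by constants tending to zero.
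- *The Cramér-Wold device.* Random vectors converge in law if all their fixed linear combinations do (Billingsley, 1995, Theorem 29.4).
- *Skorokhod's representation.* Random vectors that converge in law have copies on one probability space that converge almost surely (Billingsley, 1999, Theorem 6.7).

### C.1 Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $\Sigma_{\mathbf u^0}=DRD$, where $R=R_{\mathbf u^0}$ and $D$ is the diagonal matrix of standard deviations. Define
$$W_I=R^{-1/2}D^{-1}(\mathbf T-\boldsymbol\mu_{\mathbf u^0}),\qquad A=\Big\{\frac{R^{1/2}\kappa}{\|R^{1/2}\kappa\|}:\kappa\in\mathcal K\Big\}.$$
Then $d_\kappa(\mathbf u^0)=(R^{1/2}D\kappa)^TW_I/\|R^{1/2}D\kappa\|$, and $D$ maps the set of rays through $\mathcal K$ onto itself. So the left side of (2) is at most $\max_{\kappa\in\mathcal K}d_\kappa(\mathbf u^0)=h_A(W_I)$.

*Normal approximation.* The $\mathbf T_i$ are independent under $P_{\mathbf u^0}$. In the classic framework this is the model. In the others, conditioning on $(\mathcal A,\mathcal Z)$ fixes the scores and conditions each pair on a function of its own data, which preserves independence across pairs. By Assumption S2, Lyapunov's theorem and the Cramér-Wold device, $I^{-1/2}(\mathbf T-\boldsymbol\mu_{\mathbf u^0})$ converges in law to $N(0,\Omega)$. Since $I^{-1}\Sigma_{\mathbf u^0}\to\Omega$, it follows that $W_I$ converges in law to $G$. Passing to copies, we may assume that $W_I\to G$ almost surely.

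*Level for normal data.* For every $I$,
$$P\{h_A(G)>c\}\le\alpha.\tag{5}$$
For the minimax method, $h_A(G)$ is the maximum of $K$ standard normal variables, each exceeding $c$ with probability $\alpha/K$. For Scheffé projections, $h_A(G)\le\|G\|$. For the chi-bar method, substitute $X=R^{-1/2}G$ and $R^{1/2}\theta=ra$ in (3), with $r>0$ and $a\in A$. This gives
$$\bar\chi^2(R^{-1},\mathcal K)=\sup_{r>0}\{2r\,h_A(G)-r^2\}=\max\{0,h_A(G)\}^2,$$
and $c^2$ is at least the $(1-\alpha)$-quantile of this variable.

*Conclusion.* Since $h_A$ is 1-Lipschitz, for every $\epsilon>0$,
$$P\{h_A(W_I)\ge c\}\le P\{h_A(G)>c\}+P\{c-\epsilon\le h_A(G)\le c\}+P\{\|W_I-G\|>\epsilon\}.$$
By (5) and Lemma S1, the right side is at most $\alpha+K^{3/2}\epsilon+o(1)$, however $A$ and $c$ vary with $I$. Let $I\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Corollary 1.* Take any sequence $\mathbf u^0$. Given $V_1,\dots,V_I$, the statistics $T_k=\sum_iq_{ik}V_ib_{ik}$ are independent, with variances at least $(1-\beta_k^2)\sum_iq_{ik}^2$. By the law of total covariance, $\Sigma_{\mathbf u^0}$ dominates the diagonal matrix with these entries. The centered contribution of pair $i$ to $W_I$ therefore has squared norm at most
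$$\sum_k\frac{4q_{ik}^2}{(1-\beta_k^2)\sum_jq_{jk}^2},$$
which tends to zero uniformly in $i$. As $W_I$ has identity covariance, it converges in law to $G$. The rest of the preceding proof applies unchanged. Since the sequence $\mathbf u^0$ was arbitrary, the bound is uniform. ∎

### C.2 Theorem 2

*Proof.* (i) Lemma S2 with $n=1$ and $n=2$ gives $m_{\mathbf u}\le m_{\bar{\mathbf u}}$ and
$$\sigma_{\mathbf u}^2-\sigma_{\bar{\mathbf u}}^2\le\sum_i\big\{(E_{\bar{\mathbf u}}X_i)^2-(E_{\mathbf u}X_i)^2\big\}\le2M(m_{\bar{\mathbf u}}-m_{\mathbf u}).$$
Thus $\bar{\mathbf u}$ is a separable solution. The left side is at least $2\sigma_{\bar{\mathbf u}}(\sigma_{\mathbf u}-\sigma_{\bar{\mathbf u}})$. Hence $x(\sigma_{\mathbf u}-\sigma_{\bar{\mathbf u}})\le m_{\bar{\mathbf u}}-m_{\mathbf u}$ whenever $0<xM\le\sigma_{\bar{\mathbf u}}$.

(ii) Under every $P_{\mathbf u}$, we have $|X_i-E_{\mathbf u}X_i|\ge\phi_i$ with probability at least $\pi_0$. So $\sigma_{\mathbf u}^2\ge\pi_0B^2$ for all $\mathbf u$, and Assumption S2 gives $\pi_0M^\nu=o(B^\nu)$. Therefore $M/\sigma_{\mathbf u}\to0$ uniformly in $\mathbf u$. It follows that $S$ is asymptotically normal along every sequence of configurations, and that (i) applies for large $I$. Since $\tilde{\mathbf u}$ and $\bar{\mathbf u}$ give the same mean and variance, for large $I$,
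$$P_{\tilde{\mathbf u}}(S>x_I)\ge P_{\tilde{\mathbf u}}(S>m_{\tilde{\mathbf u}}+x\sigma_{\tilde{\mathbf u}}).$$
The right side and $P_{\mathbf u^*}(S>x_I)$ both converge to $P\{N(0,1)>x\}$. ∎

### C.3 Theorem 3

*Proof.* Assumption S3(3) gives $E_F\|\tilde{\boldsymbol\phi}_1\|_1>0$, so $B>0$ for large $I$. Put $z_I=(s_I-m_{\bar{\mathbf u}})/B$. By Lemma S3, $z_I\to+\infty$ in case (i) and $z_I\to-\infty$ in case (ii). Recall that $m_{\mathbf u}\le m_{\bar{\mathbf u}}$ and $\sigma_{\mathbf u}\le B$.

If $z_I>0$, then $d_\kappa(\mathbf u)\ge z_I$ for every $\mathbf u$, and Chebyshev's inequality gives $p_I\le z_I^{-2}$. If $z_I<0$, then $d_\kappa(\bar{\mathbf u})\le z_I$, and the same inequality gives $1-p_I\le P_{\bar{\mathbf u}}(S<s_I)\le z_I^{-2}$. ∎

### C.4 Theorem 4

*Proof.* Let $\psi(t,\boldsymbol\phi)=\log E\exp(tv\sum_k\phi_kb_k)$, where $v,b_1,\dots,b_K$ are independent signs with means $\ell,\beta_1,\dots,\beta_K$. This function is convex in $t$ and $|t|$-Lipschitz in $\boldsymbol\phi$ for the norm $\|\cdot\|_1$. By Lemma S3, almost surely,
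$$\Psi_I(t)=I^{-1}\sum_i\psi(t,\boldsymbol\phi_i)\to\Psi(t):=E_F\psi(t,\tilde{\boldsymbol\phi}_1)$$
for all rational $t$, and hence by convexity for all $t$. We work on this event, intersected with the event that the other limits of Lemma S3 hold.

The derivative $\partial_t\psi$ is the mean of $v\sum_k\phi_kb_k$ under an exponential tilt. It is bounded in absolute value by $\|\boldsymbol\phi\|_1$. If $\boldsymbol\phi\ne0$, it increases strictly to that bound as $t\to\infty$. By dominated convergence, $\Psi'$ is continuous and strictly increasing, with $\Psi'(0)=\bar\mu<\mu_F$ and $\Psi'(\infty)=E_F\|\tilde{\boldsymbol\phi}_1\|_1$. This last value is at least $\eta_\kappa$, which exceeds $\mu_F$ by Assumption S3(3). So $\xi$ exists and is unique and positive.

*Upper bound.* By Markov's inequality and Lemma S2,
$$\sup_{\mathbf u}P_{\mathbf u}(S\ge Ia_I)\le\exp[-I\{\xi a_I-\Psi_I(\xi)\}].$$

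*Lower bound.* Fix $t>\xi$ and $\epsilon>0$, and define $dQ=\exp\{tS-I\Psi_I(t)\}\,dP_{\bar{\mathbf u}}$. Under $Q$ the $X_i$ are still independent and bounded by $\phi_i$, so $S/I$ has variance at most $B^2/I^2\to0$. Its mean is $\Psi_I'(t)$. This converges to $\Psi'(t)>\mu_F$, because the derivative of a convex function lies between its left and right difference quotients. Hence the event $\mathcal E=\{a_I\le S/I\le\Psi'(t)+\epsilon\}$ satisfies $Q(\mathcal E)\to1$, and
$$P_{\bar{\mathbf u}}(S\ge Ia_I)\ge Q(\mathcal E)\exp[-I\{t\Psi'(t)+t\epsilon-\Psi_I(t)\}].$$

Take logarithms in both bounds and divide by $-I$. Letting $I\to\infty$, then $\epsilon\to0$ and $t\downarrow\xi$, proves both limits. The statement about $p_I$ is the case $a_I=s_I/I$. ∎
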